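# Douglas–Rachford splitting without a sum for $\nabla_{xy}$-monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth equilibrium bifunction is $\nabla_{xy}$-monotone exactly when its gradient in the second variable is monotone in each variable separately. This gradient need not be a sum of two operators. The paper shows that the Douglas–Rachford method can nevertheless be applied to it. On a compact feasible set and for every step size, the residuals decrease to zero and all cluster points are solutions. The residuals are $O(1/\sqrt k)$ if the gradient is Lipschitz in the first variable. Conversely, $\nabla_{xy}$-monotonicity is necessary for the residuals to be nonincreasing under all step sizes and all monotone linear perturbations. None of the other nine conditions catalogued by Bigi and Passacantando guarantees convergence for every step size. Unlike in the additive case, the whole sequence of iterates may fail to converge.

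**Keywords:** equilibrium problems; monotonicity; Douglas–Rachford splitting; variational inequalities.

**AMS Subject Classification:** 90C33; 47H05; 65K15

## 1. Introduction

Given a nonempty closed convex set $C\subseteq\mathbb R^n$ and a continuously differentiable bifunction $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$, convex in its second argument and vanishing on the diagonal, the *equilibrium problem* reads

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\quad \forall y\in C. \tag{EP}$$

Optimization problems, variational inequalities and Nash games can all be written in this way (see [2]).

Bigi and Passacantando [3] collected twelve monotonicity conditions from the convergence theorems for (EP) and determined the implications between them. At the top of their diagram lie $\nabla_{xy}$-monotonicity and its strict and strong versions, which serve in the analysis of D-gap functions [4, 17]. It is natural to ask what these three conditions offer that the other nine do not.

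A hint comes from the mapping $H(x,y):=\nabla_yf(x,y)$. It turns out that $f$ is $\nabla_{xy}$-monotone exactly when $H$ is monotone in each variable separately. In the two particular cases studied in [3], variational inequalities and linear equilibrium problems, $H$ is a sum $A(x)+B(y)$. The Douglas–Rachford method [7, 14] then solves (EP) for every step size, treating one variable at a time. In general $H$ is not a sum. *Does the method really need the sum, or is separate monotonicity enough?*

The convergence theory of the method rests on a nonexpansive map built from the resolvents of the two summands. This is how convergence of the iterates [14, 16], the $O(1/\sqrt k)$ residual rate [12] and tight linear rates [10] are obtained. The version for equilibrium problems in [5] splits a sum of two bifunctions. Recent extensions [1, 8] weaken monotonicity but keep the sum. Alternating direction formulas for nonadditive mappings are not new: they appear as time-stepping schemes in van der Houwen and Verwer [13], and related integrators are studied in [6]. To the author's knowledge, however, no convergence theorem under separate monotonicity is available.

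This paper provides one. If $C$ is compact and $f$ is $\nabla_{xy}$-monotone, then for every step size the residuals decrease to zero and all cluster points solve (EP). If $H$ is Lipschitz in $x$, the rate $O(1/\sqrt k)$ is recovered. If the assumptions hold on the whole space, strong $\nabla_{xy}$-monotonicity gives the same linear factor as for sums, and a regularized variant reaches $O(1/k)$ in the merely $\nabla_{xy}$-monotone case. The classical proof cannot be adapted, since without the Lipschitz assumption the iterates may approach every point of a segment. The argument below never compares the iterates with a solution.

Section 2 introduces the algorithm and Section 3 proves its convergence. Section 4 shows that the decrease of the residuals characterizes $\nabla_{xy}$-monotonicity and gives two counterexamples. Section 5 deals with particular cases.

## 2. Separate monotonicity and the algorithm

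**Definition 2.1** On a convex set $S$, the bifunction $f$ is called

- *monotone* if $f(x,y)+f(y,x)\le0$,
- *$\nabla$-monotone* if $\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle\ge0$,
- *c-monotone* if $f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge0$,
- *$\nabla_{xy}$-monotone* if $\langle\nabla_xf(x,y)-\nabla_xf(x,z),y-z\rangle\ge0$,

for all $x,y,z\in S$.

The first, second and fourth conditions have strict and strong versions. In the strong ones the inequality holds with a margin $\tau\|y-x\|^2$, or $\tau\|y-z\|^2$ in the last case, for some modulus $\tau>0$. Pseudomonotonicity and weak monotonicity, both implied by monotonicity, complete the list of twelve in [3].

**Lemma 2.2** *Let $S$ be convex and $\tau\ge0$. The following statements are equivalent:*

a) $\langle\nabla_xf(x,y)-\nabla_xf(x,z),y-z\rangle\ge\tau\|y-z\|^2$ *for all* $x,y,z\in S$;

b) $\langle H(x',y)-H(x,y),x'-x\rangle\ge\tau\|x'-x\|^2$ *for all* $x,x',y\in S$.

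*Proof.* Suppose a) holds. Take $x,x'\in S$, put $d=x'-x$, and let $y$ lie in the relative interior of $S$, so that $y+sd\in S$ for small $s>0$. By a), the function

$$g(t)=f(x+td,y+sd)-f(x+td,y)$$

satisfies $g'(t)\ge\tau s\|d\|^2$ on $[0,1]$. Hence $[g(1)-g(0)]/s\ge\tau\|d\|^2$, and $s\downarrow0$ gives b) at $y$. Continuity extends b) to every $y\in S$. The same argument applied to $(x,y)\mapsto f(y,x)$ proves the converse. ∎

From now on $X$ denotes either $C$ or $\mathbb R^n$. For each $x\in X$ it is assumed that $f(x,x)=0$ and that $f(x,\cdot)$ is convex on $X$. Thus $H(x,\cdot)$ is monotone on $X$, and $x^*\in C$ solves (EP) if and only if $-H(x^*,x^*)$ belongs to the normal cone $N_C(x^*)$.

**Algorithm.** Choose $\lambda>0$ and $x^0\in X$, and set $\nu^0=0$. For $k=0,1,\dots$:

1. Compute $y^k=\arg\min\{\lambda f(x^k,y)+\langle\nu^k,y\rangle+\tfrac12\|y-x^k\|^2:\ y\in C\}$.
2. Set $z^k=y^k+\nu^k+\lambda H(x^k,y^k)$ and find $x^{k+1}\in X$ such that
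$$\nu^{k+1}:=z^k-x^{k+1}-\lambda H(x^{k+1},y^k)\in N_X(x^{k+1}).$$

Step 1 is a strongly convex program. If $f$ is $\nabla_{xy}$-monotone on $X$, Lemma 2.2 shows that Step 2 is a variational inequality with a continuous, strongly monotone operator. It therefore has a unique solution [9, Theorem 2.3.3]. The choice $X=C$ keeps all the iterates feasible and needs assumptions on $C$ only. The choice $X=\mathbb R^n$ gives $\nu^k=0$ and turns Step 2 into an equation. When $H$ is a sum, this is the classical Douglas–Rachford method (see Section 5.1).

Introduce

$$r^k=x^k-y^k,\qquad d^k=x^{k+1}-x^k,\qquad h^k=\lambda[H(x^{k+1},y^k)-H(x^k,y^k)].$$

The optimality condition of Step 1 provides $\mu^k\in N_C(y^k)$ such that

$$r^k=\lambda H(x^k,y^k)+\nu^k+\mu^k. \tag{1}$$

Step 2 can then be written as

$$-d^k=\lambda H(x^{k+1},y^k)+\nu^{k+1}+\mu^k, \tag{2}$$

and subtracting (1) from (2) gives

$$r^k+d^k+h^k+\nu^{k+1}-\nu^k=0. \tag{3}$$

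By (1), $r^k=0$ implies that $x^k$ solves (EP). Accordingly, $\|r^k\|$ is called the *residual*.

## 3. Convergence

Throughout this section $f$ is $\nabla_{xy}$-monotone on $X$ and $\lambda>0$ is arbitrary.

For sums, the next estimate is the familiar consequence of firm nonexpansiveness. It survives here because only one argument of $H$ changes at each step.

**Lemma 3.1** *The numbers $\sigma_k:=-\langle r^k+d^k,d^k\rangle$ satisfy*

$$0\le\sigma_k\le\langle r^{k+1},r^k-r^{k+1}\rangle. \tag{4}$$

*In particular, $\|d^k\|^2\le-\langle r^k,d^k\rangle$ and*

$$\|r^{k+1}\|^2+\|r^{k+1}-r^k\|^2\le\|r^k\|^2. \tag{5}$$

*Proof.* By (3), $\sigma_k=\langle h^k,d^k\rangle+\langle\nu^{k+1}-\nu^k,d^k\rangle$. Both terms are nonnegative, since $H(\cdot,y^k)$ and $N_X$ are monotone.

Subtracting (2) from (1) at index $k+1$ gives

$$r^{k+1}+d^k=\lambda[H(x^{k+1},y^{k+1})-H(x^{k+1},y^k)]+\mu^{k+1}-\mu^k.$$

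Since $H(x^{k+1},\cdot)$ and $N_C$ are monotone and $y^{k+1}-y^k=d^k+r^k-r^{k+1}$,

$$0\le\langle r^{k+1}+d^k,\ d^k+r^k-r^{k+1}\rangle=\langle r^{k+1},r^k-r^{k+1}\rangle-\sigma_k.$$

This proves (4), and the last two assertions follow by expanding. ∎

Inequality (5) does not force $r^k\to0$, but it says that $r^k$ varies slowly. Hence $r^k$ is almost orthogonal, on average, to the increments of any bounded sequence.

**Lemma 3.2** *If a sequence $\{\xi^j\}$ lies in a set of diameter $\Delta$, then for all $k\ge0$ and $m\ge1$*

$$\Big|\sum_{j=k}^{k+m-1}\langle r^j,\xi^{j+1}-\xi^j\rangle\Big|\le\Delta\sqrt{2m}\,\|r^k\|.$$

*Proof.* The sum equals

$$\langle r^k,\xi^{k+m}-\xi^k\rangle+\sum_{i=k}^{k+m-2}\langle r^{i+1}-r^i,\xi^{k+m}-\xi^{i+1}\rangle.$$

By (5), $\sum_{i\ge k}\|r^{i+1}-r^i\|^2\le\|r^k\|^2$. The Cauchy–Schwarz inequality thus gives the bound $\Delta(1+\sqrt{m-1})\|r^k\|$, and $1+\sqrt{m-1}\le\sqrt{2m}$. ∎

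In the next two theorems $C$ is compact and not a singleton. When $X=C$, it is also supposed to have nonempty interior. This is no loss of generality, since restricting $f$ to the affine hull of $C$ does not change $x^k$ or $y^k$.

As $\|x^k-y^k\|\le\|r^0\|$, the closed convex hull $K$ of $C\cup\{x^k:k\ge0\}$ is a compact subset of $X$. Let $D$ be its diameter and let $M$ be the maximum of $\|H\|$ on $K\times K$. Lemmas 3.1 and 3.2 give

$$\sum_{j=k}^{k+m-1}\|d^j\|^2\le D\sqrt{2m}\,\|r^k\|. \tag{6}$$

**Theorem 3.3** *Suppose that $C$ is compact and $f$ is $\nabla_{xy}$-monotone on $X$. For any $\lambda>0$ and $x^0\in X$, the following statements hold:*

a) *$\|r^k\|$ is nonincreasing and tends to zero;*

b) *$\{\nu^k\}$ is bounded;*

c) *$\displaystyle\min_{y\in C}f(x^k,y)\ge-\Big(M+\frac{D+\|\nu^k\|}{\lambda}\Big)\|r^k\|$ for all $k$;*

d) *every cluster point of $\{x^k\}$ solves (EP).*

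*Proof.*

a) Monotonicity is contained in (5). Call a sequence of vectors *null in mean* if the arithmetic means of their norms tend to zero. By (6) with $k=0$ and the Cauchy–Schwarz inequality, $\{d^k\}$ is null in mean.

Since $H$ is bounded and uniformly continuous on $K\times K$, for each $\varepsilon>0$ there is $c_\varepsilon$ such that $\|h^k\|\le\varepsilon+c_\varepsilon\|d^k\|$ for all $k$. Hence $\{h^k\}$ is null in mean.

Put $w^k=r^k+d^k=x^{k+1}-y^k$. It suffices to prove that $\{w^k\}$ is null in mean. Indeed, $\{r^k\}$ is then null in mean, and its nonincreasing norms must tend to zero. If $X=\mathbb R^n$, then (3) gives $w^k=-h^k$ and the proof is complete.

Suppose $X=C$, and let $C$ contain the closed ball of centre $c$ and radius $\rho>0$. If $x,y\in C$, $\nu\in N_C(x)$ and $\mu\in N_C(y)$, then $\rho\|\nu\|\le\langle\nu,x-c\rangle$ and $\langle\mu,y-c\rangle\ge0$. Therefore

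$$\rho\|\nu\|\le\langle\nu,x-y\rangle+\langle\nu+\mu,y-c\rangle.$$

By (1) and (2), both $\nu^k+\mu^k$ and $\nu^{k+1}+\mu^k$ have norm at most $D+\lambda M$. With $b=D(D+\lambda M)$, it follows that

$$\rho\|\nu^k\|\le\langle\nu^k,r^k\rangle+b,\qquad\rho\|\nu^{k+1}\|\le\langle\nu^{k+1},w^k\rangle+b. \tag{7}$$

Consider

$$t:=\|\nu^{k+1}+w^k\|^2-\|\nu^{k+1}\|^2=2\langle\nu^{k+1},w^k\rangle+\|w^k\|^2.$$

Since $y^k\in C$, the scalar product is nonnegative, so $t\ge\|w^k\|^2$. Moreover, (7) gives $2\rho\|\nu^{k+1}\|\le t+2b$. Using also $\|w^k\|\le D$,

$$\|\nu^{k+1}+w^k\|-\|\nu^{k+1}\|\ \ge\ \frac{t}{2\|\nu^{k+1}\|+D}\ \ge\ \frac{\rho t}{t+2b+\rho D}\ \ge\ \gamma\|w^k\|^2,$$

where $\gamma=\rho/(D^2+2b+\rho D)$. Now (3) reads $\nu^{k+1}+w^k=\nu^k-h^k$, so that

$$\gamma\|w^k\|^2\le\|\nu^k\|-\|\nu^{k+1}\|+\|h^k\|.$$

Summing gives $\gamma\sum_{k<m}\|w^k\|^2\le\sum_{k<m}\|h^k\|=o(m)$. Thus $\{w^k\}$ is null in mean.

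b) Only $X=C$ needs a proof. By a), eventually $\|r^k\|\le\rho/2$, and then the first inequality in (7) gives $\|\nu^k\|\le2b/\rho$.

c) Let $y\in C$. Convexity and (1) give

$$\lambda[f(x^k,y)-f(x^k,y^k)]\ge\langle r^k-\nu^k-\mu^k,y-y^k\rangle\ge-(D+\|\nu^k\|)\|r^k\|.$$

The second inequality uses $\langle\mu^k,y-y^k\rangle\le0$, $\langle\nu^k,y-x^k\rangle\le0$ and $y-y^k=y-x^k+r^k$. Convexity also gives $f(x^k,y^k)\ge-\langle H(x^k,x^k),r^k\rangle\ge-M\|r^k\|$. The two estimates together prove c).

d) By a), cluster points belong to $C$. The conclusion follows by taking the limit in c). ∎

In particular, $\{x^k\}$ converges whenever the solution is unique. This is the case if $f$ is strictly $\nabla_{xy}$-monotone [3, Theorem 3.1 d)].

**Theorem 3.4** *In the setting of Theorem 3.3, suppose that $H(\cdot,y)$ is $L$-Lipschitz on $K$ for each $y\in C$. Let $E$ be the diameter of $\{\nu^k\}$, which is zero if $X=\mathbb R^n$. Then*

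$$\|r^k\|\le\frac{4R}{\sqrt k}\quad\forall k\ge1,\qquad\text{where } R=2E+(2+\lambda^2L^2)D.$$

*Proof.* With $\xi^j=x^j+\nu^j$, identity (3) reads $r^j=-(\xi^{j+1}-\xi^j)-h^j$. Since $\|h^j\|\le\lambda L\|d^j\|$,

$$\|r^j\|^2\le-\langle r^j,\xi^{j+1}-\xi^j\rangle+\tfrac12\|r^j\|^2+\tfrac12\lambda^2L^2\|d^j\|^2.$$

Summing, and using Lemma 3.2 and (6), yields

$$m\|r^{k+m}\|^2\le\sum_{j=k}^{k+m-1}\|r^j\|^2\le R\sqrt{2m}\,\|r^k\|.$$

Put $a_l=\sqrt l\,\|r^l\|/R$. For $l\ge2$, choose $k=\lfloor l/2\rfloor\ge l/3$ and $m=l-k\ge l/2$. The above inequality gives $a_l^2\le2\sqrt3\,a_k\le4a_k$. Since $a_1\le D/R\le1$, induction gives $a_l\le4$ for all $l$. ∎

By Theorem 3.3 b) and c), the violation of the equilibrium inequalities at $x^k$ is $O(1/\sqrt k)$ as well. The next result does not need compactness.

**Theorem 3.5** *Let $X=\mathbb R^n$. Suppose that $f$ is strongly $\nabla_{xy}$-monotone on $\mathbb R^n$ with modulus $\tau$, and that $H(\cdot,y)$ is $L$-Lipschitz on $\mathbb R^n$ for each $y\in C$. Then $\|r^{k+1}\|\le q\|r^k\|$, where*

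$$q=\frac{1+\sqrt{1-4\eta}}2\le1-\eta,\qquad\eta=\frac{\lambda\tau}{1+2\lambda\tau+\lambda^2L^2},$$

*and $\{x^k\}$ converges linearly to the solution of (EP).*

*Proof.* Note that $\tau\le L$, so $\eta\le1/4$. Here $r^k=-d^k-h^k$, and Lemma 2.2 gives $\sigma_k=\langle h^k,d^k\rangle\ge\lambda\tau\|d^k\|^2$. Hence

$$\|r^k\|^2\le(1+\lambda^2L^2)\|d^k\|^2+2\sigma_k\le\sigma_k/\eta.$$

Completing the square in (4),

$$\|r^{k+1}-\tfrac12r^k\|^2\le\tfrac14\|r^k\|^2-\sigma_k\le(\tfrac14-\eta)\|r^k\|^2,$$

which gives the factor $q$. Lemma 3.1 implies $\|d^k\|\le\|r^k\|$, so $x^k$ and $y^k$ converge linearly to a common point of $C$. Taking the limit in (1) shows that it solves (EP). ∎

The number $q$ is the factor obtained by Giselsson for a sum of two monotone operators, one of which is strongly monotone and Lipschitz. It is tight in that class [10, Theorem 6.5 and Proposition 6.9, with $\alpha=1/2$]. Dropping the sum therefore costs nothing in this bound.

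The standard device of regularizing with halved weights now improves the sublinear rate. Let $y(x)$ denote the minimizer in Step 1 for $x^k=x$ and $\nu^k=0$.

**Corollary 3.6** *Let $X=\mathbb R^n$, let $C$ be compact with diameter $\Delta>0$, and fix $u^0\in C$. Suppose that $f$ is $\nabla_{xy}$-monotone on $\mathbb R^n$ and that $H(\cdot,y)$ is $L$-Lipschitz on $\mathbb R^n$ for each $y\in C$. For $s=1,2,\dots$, apply the algorithm to*

$$f_s(x,y)=f(x,y)+2^{-s}\lambda^{-1}\langle x-u^0,y-x\rangle,$$

*starting from $u^{s-1}$, and let $u^s$ be the first iterate with residual at most $2^{-s}\Delta$. For any $\varepsilon\in(0,\Delta)$, a point with $\|u^s-y(u^s)\|\le\varepsilon$ is found within $24(2+\lambda L)^2\Delta/\varepsilon$ iterations overall.*

*Proof.* For $s\ge0$, let $y_s(x)$ be the analogue of $y(x)$ for $f_s$. The corresponding objectives are strongly convex with modulus 1 and differ by affine terms. Hence

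$$\|y_s(x)-y(x)\|\le2^{-s}\|x-u^0\|,\qquad\|y_{s+1}(x)-y_s(x)\|\le2^{-s-1}\|x-u^0\|.$$

The bound $\|u^s-y_s(u^s)\|\le2^{-s}\Delta$ also holds for $s=0$, and it implies $\|u^s-u^0\|\le2\Delta$. Therefore $\|u^s-y(u^s)\|\le3\cdot2^{-s}\Delta$, and each stage has to reduce its initial residual by a factor of at most 4.

Theorem 3.5 applies to $f_s$ with $\eta\ge2^{-s}(2+\lambda L)^{-2}$. Stage $s$ thus takes at most

$$\lceil2^s(2+\lambda L)^2\ln4\rceil\le2^{s+1}(2+\lambda L)^2$$

iterations, and the first $s$ stages take at most $2^{s+2}(2+\lambda L)^2$. The least $s$ with $3\cdot2^{-s}\Delta\le\varepsilon$ satisfies $2^s<6\Delta/\varepsilon$. ∎

None of these methods requires knowledge of $L$ or $\tau$.

## 4. The role of the assumptions

In this section $X=C$. Without $\nabla_{xy}$-monotonicity, Step 2 may have several solutions, and a *run* of the algorithm allows any choice among them.

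Recall from [3, Section 4.2] that a *linear bifunction* has the form $\ell(x,y)=\langle Px+Qy+p,y-x\rangle$ with $Q$ positive semidefinite. If $P-Q$ is positive semidefinite, it is both monotone and $\nabla_{xy}$-monotone, and it is called here a *monotone linear bifunction*.

**Theorem 4.1** *The following statements are equivalent:*

a) *$f$ is $\nabla_{xy}$-monotone on $C$;*

b) *for every $\lambda>0$ and every monotone linear bifunction $\ell$, the residuals are nonincreasing along every run of the algorithm applied to $f+\ell$.*

*Proof.* If a) holds, then $f+\ell$ is $\nabla_{xy}$-monotone and Lemma 3.1 gives b).

Suppose a) fails. By Lemma 2.2 there are $\bar x,\hat x,\bar y\in C$ such that

$$d=\hat x-\bar x,\qquad h=H(\hat x,\bar y)-H(\bar x,\bar y)$$

satisfy $\langle h,d\rangle<0$. After moving $\bar y$ slightly towards $\bar x$ and exchanging $\bar x$ with $\hat x$, if necessary, it can be assumed that $\|\hat x-\bar y\|>\|\bar x-\bar y\|$. Then

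$$2\langle\hat x-\bar y,d\rangle=\|\hat x-\bar y\|^2-\|\bar x-\bar y\|^2+\|d\|^2>0,$$

so $\lambda:=-\langle\hat x-\bar y,d\rangle/\langle h,d\rangle$ is positive.

The vector $v=-h-(\hat x-\bar y)/\lambda$ is orthogonal to $d$. Hence the skew-symmetric matrix $S=(vd^T-dv^T)/\|d\|^2$ satisfies $Sd=v$. For $\beta>0$ put

$$\ell(x,y)=\langle Sx+p,y-x\rangle+\tfrac\beta2\big(\|y-\bar y\|^2-\|x-\bar y\|^2\big),\qquad p=\frac{\bar x-\bar y}{\lambda}-H(\bar x,\bar y)-S\bar x.$$

This is a monotone linear bifunction with $Q=\beta I/2$ and $P-Q=S$. The mapping $\tilde H=\nabla_y(f+\ell)$ satisfies

$$\lambda\tilde H(\bar x,\bar y)=\bar x-\bar y,\qquad\lambda\tilde H(\hat x,\bar y)=\bar x-\hat x.$$

Starting from $x^0=\bar x$, it follows that $y^0=\bar y$ and $z^0=\bar x$, and that $x^1=\hat x$, $\nu^1=0$ is admissible in Step 2.

Finally, $y^1$ minimizes over $C$ the sum of $\lambda\beta\|y-\bar y\|^2/2$ and a convex function independent of $\beta$. Thus $y^1\to\bar y$ as $\beta\to\infty$. For large $\beta$ this gives $\|r^1\|>\|r^0\|$, and b) fails. ∎

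The following example shows that the other nine conditions, even taken together, cannot replace $\nabla_{xy}$-monotonicity in Theorem 3.3.

**Example 4.2** Let $C=[-6,6]$, $\tau=7/900$, $\theta(t)=t/(1+|t|)$ and

$$f(x,y)=f_0(x,y)+\tau x(y-x),\qquad f_0(x,y)=\tfrac{37}2(y^2-x^2)+y\theta(x)-x\theta(y).$$

Since $\theta'(t)=(1+|t|)^{-2}$ is 2-Lipschitz, $f_0(x,\cdot)$ is convex for $x\in C$. Since $f_0(x,y)=-f_0(y,x)$, both $f_0(\cdot,y)$ and $f(\cdot,y)$ are concave for $y\in C$. Consequently, $f_0$ and $f$ are c-monotone, and $f_0$ is $\nabla$-monotone by [3, Theorem 3.1 g)]. The term $\tau x(y-x)$ makes $f$ strongly monotone and strongly $\nabla$-monotone. Hence $f$ satisfies all nine conditions outside the $\nabla_{xy}$ family, and $0$ is the only solution.

Take $\lambda=1$. Here

$$H(x,y)=37y+\tau x+\theta(x)-x\theta'(y).$$

The derivative of $x+H(x,y)$ with respect to $x$ is $1+\tau+\theta'(x)-\theta'(y)>0$, so Step 2 always has a unique solution. Direct computation gives

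$$H(5,1/5)=24/5,\qquad H(-5,1/5)=10.$$

Therefore $x^0=5$ produces $y^0=1/5$, $x^1=-5$ and $\nu^1=0$. As $H(-x,-y)=-H(x,y)$, the algorithm cycles: $x^k=(-1)^k5$.

When $H$ is a sum and $C$ is compact, the whole sequence $\{x^k\}$ converges and $\|r^k\|=O(1/\sqrt k)$, with no Lipschitz assumption [12, 14, 16]. The next example shows that both properties can fail without the sum.

**Example 4.3** Let $C=[-1,1]^2$ and write $x=(u,s)$, $y=(v,t)$. Put $m(u)=\sin\ln|u|$ and

$$F(u,s)=\big(u,\ \tfrac18u^2(s-m(u))\big),\qquad F(0,s)=0.$$

The mapping $F$ is continuously differentiable. On $C$ its Jacobian is triangular, with diagonal entries $1$ and $u^2/8$ and an off-diagonal entry of absolute value at most $5|u|/8$. Since $25u^2/64\le4u^2/8$, the mapping $F$ is monotone on $C$. Consider

$$f(x,y)=\langle F(x),y-x\rangle+\tfrac56\big(|u+v|^{6/5}-|2u|^{6/5}\big).$$

Then $H(x,y)=F(x)+((u+v)^{1/5},0)$, with the real fifth root. Hence $f$ is convex in $y$ and, by Lemma 2.2, $\nabla_{xy}$-monotone on $C$.

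Take $\lambda=1$ and $x^0=(1/2,0)$. The recursion

$$y^k=x^k-H(x^k,y^k),\qquad x^{k+1}=x^k-H(x^{k+1},y^k)$$

will be seen to stay in $C$. It is therefore the run of the algorithm, with $\mu^k=\nu^k=0$.

*First components.* In terms of $w=u_k+v_k$ and $w'=u_{k+1}+v_k$, the recursion reads

$$w+w^{1/5}=u_k,\qquad2w'+(w')^{1/5}=2w-u_k.$$

If $0<u_k\le1/2$, the first equation gives $0<w<u_k^5$, and hence $-u_k<v_k<0$. The second then gives $-u_k^5<w'<0$. Since $u_k-u_{k+1}=w-w'$,

$$w<u_k-u_{k+1}<2u_k^5\le u_k/8.$$

Thus $\{u_k\}$ is positive and decreasing. Its limit is zero, because $w$ is a positive increasing function of $u_k$. Moreover,

$$u_{k+1}^{-4}-u_k^{-4}\le4u_{k+1}^{-5}(u_k-u_{k+1})\le8(8/7)^5<16.$$

It follows that

$$\|r^k\|\ge u_k\ge\tfrac12(k+1)^{-1/4}, \tag{8}$$

so the residuals are not $O(1/\sqrt k)$.

*Second components.* With $\alpha_k=u_{k+1}^2/8$,

$$t_k=\big(1-\tfrac18u_k^2\big)s_k+\tfrac18u_k^2\,m(u_k),\qquad s_{k+1}=\frac{s_k+\alpha_km(u_{k+1})}{1+\alpha_k}.$$

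Both remain in $[-1,1]$. The errors $e_k=|s_k-m(u_k)|$ satisfy

$$e_{k+1}\le\frac{e_k+\delta_k}{1+\alpha_k},\qquad\delta_k:=\ln\frac{u_k}{u_{k+1}}\le\frac{2u_k^5}{u_{k+1}}=o(\alpha_k).$$

Given $\varepsilon>0$, eventually $e_{k+1}-\varepsilon\le(e_k-\varepsilon)/(1+\alpha_k)$. Since (8) gives $\sum\alpha_k=\infty$, it follows that $e_k\to0$.

Finally, $\ln u_k$ tends to $-\infty$ with vanishing increments, so $m(u_k)$ clusters at every point of $[-1,1]$. Hence the set of cluster points of $\{x^k\}$ is the entire segment $\{0\}\times[-1,1]$.

## 5. Particular cases

### 5.1 Sums

Suppose $H(x,y)=A(x)+B(y)$. This covers variational inequalities, where $H(x,y)=F(x)$, and linear equilibrium problems, where $H(x,y)=(P-Q^T)x+(Q+Q^T)y+p$. Setting $\zeta^k=x^k+\lambda A(x^k)+\nu^k$, the algorithm becomes

$$x^k=(I+\lambda A+N_X)^{-1}\zeta^k,\qquad y^k=(I+\lambda B+N_C)^{-1}(2x^k-\zeta^k),\qquad\zeta^{k+1}=\zeta^k+y^k-x^k.$$

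This is the method of Lions and Mercier [14].

For a variational inequality with inactive constraints it reduces further to the proximal point method. The rotation example for that method (cf. [11]) shows that the order in Theorem 3.4 cannot be improved uniformly. Indeed, fix $k\ge1$, let $C$ be the disc of radius 2 centred at the origin, and take $\lambda=1$, $\|x^0\|=1$ and $F(x)=k^{-1/2}(-x_2,x_1)$. Then $R\le12$, while

$$\|r^k\|=k^{-1/2}(1+1/k)^{-k/2}\ge(ek)^{-1/2}.$$

### 5.2 Bifunctions with affine coupling

Let $C\subseteq\mathbb R^n_+$ be compact with nonempty interior, and consider

$$f(x,y)=\langle x,\Phi(y)-\Phi(x)\rangle+g(y)-g(x).$$

Here $g$ and the components of $\Phi$ are convex and continuously differentiable, and $\Phi$ is monotone on $C$. Since $\nabla_xf(x,y)-\nabla_xf(x,z)=\Phi(y)-\Phi(z)$, the bifunction is $\nabla_{xy}$-monotone on $C$. Denoting the Jacobian of $\Phi$ by $\nabla\Phi$,

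$$H(x,y)=\nabla\Phi(y)^Tx+\nabla g(y).$$

This is a sum only if $\Phi$ is affine on $C$.

Theorems 3.3 and 3.4 apply with $X=C$ for every $\lambda>0$. Each iteration consists of one strongly convex program and one *affine* variational inequality with matrix $I+\lambda\nabla\Phi(y^k)^T$. The proximal point method [15] also allows any step size, but each of its iterations is in general a nonlinear variational inequality. The splitting is of most use in such cases, where freezing $y$ simplifies $H$.

## 6. Conclusions

On compact feasible sets, separate monotonicity is enough for the Douglas–Rachford method to approach the solution set with any step size. Among the twelve conditions of [3], exactly the three of the $\nabla_{xy}$ family guarantee this. The decrease of the residuals under all monotone linear perturbations characterizes $\nabla_{xy}$-monotonicity.

Under the Lipschitz assumptions of Theorems 3.4 and 3.5, the sublinear order and the linear factor are those known for sums. Without such assumptions, both the $O(1/\sqrt k)$ rate and convergence of the whole sequence may be lost.

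Two questions are not settled here. The first is whether the whole sequence always converges in the setting of Theorem 3.4. The second is whether the iterates remain bounded when $C$ is unbounded, $f$ is merely $\nabla_{xy}$-monotone and (EP) has a solution.

## References

[1] J.H. Alcantara, M.N. Dao, and A. Takeda, *A splitting framework for composite semimonotone inclusions*, arXiv:2608.16609, 2026.

[2] G. Bigi, M. Castellani, M. Pappalardo, and M. Passacantando, *Existence and solution methods for equilibria*, European J. Oper. Res. 227 (2013), pp. 1–11.

[3] G. Bigi and M. Passacantando, *Twelve monotonicity conditions arising from algorithms for equilibrium problems*, Optim. Methods Softw. 30 (2015), pp. 323–337.

[4] G. Bigi and M. Passacantando, *D-gap functions and descent techniques for solving equilibrium problems*, J. Global Optim. 62 (2015), pp. 183–203.

[5] L.M. Briceño-Arias, *A Douglas–Rachford splitting method for solving equilibrium problems*, Nonlinear Anal. 75 (2012), pp. 6053–6059.

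[6] T. Buvoli and B.S. Southworth, *A new class of Runge–Kutta methods for nonlinearly partitioned systems*, preprint, 2024.

[7] J. Douglas and H.H. Rachford, *On the numerical solution of heat conduction problems in two and three space variables*, Trans. Amer. Math. Soc. 82 (1956), pp. 421–439.

[8] B. Evens, P. Pas, P. Latafat, and P. Patrinos, *Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity*, Math. Program. 214 (2025), doi: 10.1007/s10107-024-02182-0.

[9] F. Facchinei and J.-S. Pang, *Finite-dimensional variational inequalities and complementarity problems*, Springer-Verlag, New York, 2003.

[10] P. Giselsson, *Tight global linear convergence rate bounds for Douglas–Rachford splitting*, J. Fixed Point Theory Appl. 19 (2017), pp. 2241–2270; arXiv:1506.01556.

[11] G. Gu and J. Yang, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems*, SIAM J. Optim. 30 (2020), pp. 1905–1921.

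[12] B. He and X. Yuan, *On the convergence rate of Douglas–Rachford operator splitting method*, Math. Program. 153 (2015), pp. 715–722.

[13] P.J. van der Houwen and J.G. Verwer, *One-step splitting methods for semi-discrete parabolic equations*, Computing 22 (1979), pp. 291–309.

[14] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. 16 (1979), pp. 964–979.

[15] A. Moudafi, *Proximal point methods extended to equilibrium problems*, J. Nat. Geom. 15 (1999), pp. 91–100.

[16] B.F. Svaiter, *On weak convergence of the Douglas–Rachford method*, SIAM J. Control Optim. 49 (2011), pp. 280–287.

[17] L. Zhang and J.Y. Han, *Unconstrained optimization reformulations of equilibrium problems*, Acta Math. Sin. 25 (2009), pp. 343–354.
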